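# Disentangling K Treatments with K Fixed-Dose Interventions under Nonparametric Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatments are often given together, while decisions require the effect of each one. Existing results recover these effects under unobserved confounding by assuming Gaussian noise and a joint experiment that covers every combination of doses. A real trial has only a few arms. We determine how many it needs. We consider nonlinear location-scale models in which the confounder may have any distribution, may modify the treatment effects, and is accompanied by independent Gaussian noise of unknown variance. Under a mild regularity condition, observational data and $K$ fixed-dose arms identify the effects of $K$ treatments at all doses. Fewer arms do not suffice in general, although one can suffice when covariates are observed. We then find the minimax rate for additive noise. With $N$ observational samples and $m$ joint interventions, the optimal error is of order $(\log N)^{-d/2}$, where $d$ is the largest integer with $\binom{K+d}{d}\le m+1$. Polylogarithmically many arms give a polynomial rate.

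## 1 Introduction

A trial of a drug combination assigns patients to a handful of regimens. An advertiser tests a handful of campaign packages. In both cases there are also observational records, which cover many more doses but are confounded. We would like to combine the two sources and learn what each component does, at doses that were never tested.

Jeunen et al. (2022) showed that the effects of single interventions can be disentangled from observational and joint interventional data in certain additive noise models. Their proof reads the outcome equation off the experiment, so it uses a continuum of doses. It also assumes that the noise, including the confounder, is Gaussian. They left non-Gaussian noise as future work.

Dropping both requirements at once looks hopeless. The bias caused by a confounder of unknown distribution is an unknown function of the doses, and finitely many arms measure it at finitely many points. We show that it is nevertheless possible, provided each variable also receives some independent Gaussian noise. The bias remains nonparametric, but the observational distribution determines all of it except a linear part. Our contributions are:

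1. Counterexamples showing that finitely many arms fail in two neighbouring model classes, and that $K-1$ arms fail in ours. (§3.1, §3.2)
2. A description of all observationally equivalent models, and a proof that $K$ arms identify all effects. (§3.3)
3. A stability theorem, and an estimator based on it. (§4)
4. Matching upper and lower bounds on the estimation error for every fixed number of arms. (§5)

## 2 Related Work

**Generalising across sets of interventions:** Saengkyongam and Silva (2020) pass from single to joint interventions under additive Gaussian noise, and Jeunen et al. (2022) go in the opposite direction. Elahi et al. (2024) extend this to arbitrary graphs, again with Gaussian noise. Kekić et al. (2025) allow any noise distribution, but require the outcome to be a sum of separately confounded contributions. These works count *target sets*, each of which is explored over its range of doses. We count individual dose vectors. For linear models, Hyttinen et al. (2012) characterise the collections of experiments that identify the model.

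**Combining observations and small experiments:** Lee et al. (2019) give graphical conditions for identification without functional assumptions. Closest to our aim, Kallus et al. (2018) correct an observational estimate with a limited experiment, assuming that the bias has a parametric form. In our setting the finite dimension of the remaining ambiguity is a conclusion. Our use of one arm together with covariates resembles the bespoke instruments of Richardson and Tchetgen Tchetgen (2022).

**Identification from the shape of a distribution:** Hoyer et al. (2009) and Immer et al. (2023) study additive and location-scale models without confounding. Janzing et al. (2009) study additive noise around a one-dimensional confounder. Ashman et al. (2023) allow confounding between non-adjacent variables, and Li et al. (2024) allow correlated Gaussian errors under a growth condition. Kivva et al. (2022) identify piecewise affine maps of Gaussian mixtures up to an affine map. Our Theorem 1 has a conclusion of that form, for continuous mechanisms and arbitrary mixing distributions. Its use of entire functions follows the tradition of Cramér (1936). Logarithmic rates are familiar from Gaussian deconvolution (Fan, 1991). We know of no earlier result on how such a rate depends on the number of arms.

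## 3 Model Identifiability

**Problem Definition.** We observe covariates $W$, treatments $X_1,\dots,X_K$ and an outcome $Y=X_{K+1}$, listed in a known causal order. A *model* $\mathcal M$ has the form

$$X_j=f_j(W,X_{<j})+s_j(W,X_{<j})\,U_j,\qquad U=Z+\varepsilon,\qquad j=1,\dots,K+1. \tag{1}$$

The functions $f_j$ and $s_j>0$ are measurable, and continuous in $X_{<j}$. The vector $Z\in\mathbb R^{K+1}$ collects the influence of all unobserved confounders and has an arbitrary distribution. The *private noise* $\varepsilon$ has independent centred Gaussian coordinates with unknown positive variances. The variables $W$, $Z$ and $\varepsilon$ are independent.

This class contains every model with continuous mechanisms and additive nondegenerate Gaussian noise. Through $s_j$, it also lets the confounder modify treatment effects. A model is *symmetric* if no treatment appears in the equation of another treatment.

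A model is *regular* if $U$ has a finite mean and no $U_j$ has a compactly supported characteristic function. This holds, for example, if $\mathbb E e^{a|Z|}<\infty$ for some $a>0$. We require regularity only of the true model.

An *arm* $a$ sets the treatments in a set $I_a$ to one fixed dose vector $x^a$. It is *full* if $I_a$ contains every treatment. The data are the joint distributions of the observed variables, both without intervention and in finitely many arms.

Define the residual map $F$ by

$$F_j(w,x)=\frac{x_j-f_j(w,x_{<j})}{s_j(w,x_{<j})}.$$

Each $F(w,\cdot)$ is a homeomorphism of $\mathbb R^{K+1}$. Equation $j$ is *identified* if every model that matches the data has residual $\alpha F_j+\beta$, for constants $\alpha>0$ and $\beta$. Statements involving $w$ are understood to hold almost surely.

Under $\mathrm{do}(X_S=x_S^*)$, a unit observed at $(w,x)$ would take the values $x^*$ that solve $F_j(w,x^*)=F_j(w,x)$ for $j\notin S$. Identifying these equations therefore identifies every unit's counterfactual, and hence all conditional average effects. Among symmetric models only the outcome equation is needed, because the treatments outside $S$ do not move.

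### 3.1 Unidentifiability outside the model class

Take one treatment, no covariates, and any finite set of doses.

*Laplace private noise.* Let $g\ne0$ be smooth, odd and compactly supported, with $|g'|,|g''|\le1$, and let it vanish at the doses. Let $U_1$ and $\xi$ be independent with density $k(x)\propto1/\cosh(x/R)$. Consider the two models

$$X_1=U_1,\qquad U_2=\xi\pm g(U_1),\qquad Y=\mp g(X_1)+U_2 .$$

Both give $(X_1,Y)=(U_1,\xi)$. They agree in every arm, because $g(U_1)$ is symmetric. Their dose-response curves are $\mp g$.

The noise density is $p(x,u)=k(x)k(u\mp g(x))$. Derivatives of $k$ of orders one to four are $O(k/R)$, so $p_0=(1-\partial_x^2)(1-\partial_u^2)p$ is a probability density for large $R$. Thus $p$ is the convolution of $p_0$ with independent Laplace noise. Independence of the private noise alone is not enough.

*Two effect modifiers.* Let $U_1,U_2,\xi$ be independent standard normals and put $U_3=U_1+\xi$. For a continuous $\theta$ that vanishes at the doses, set

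$$X_1=U_1,\qquad Y=-X_1\sin\theta(X_1)+U_2\cos\theta(X_1)+U_3\sin\theta(X_1).$$

For every such $\theta$, the pair $(X_1,Y)$ is standard bivariate normal, and $Y=U_2$ in each arm. Yet $\mathbb E[Y\mid\mathrm{do}(x)]=-x\sin\theta(x)$. An equation therefore cannot carry two noise terms with free coefficients, even when all noise is Gaussian.

### 3.2 Unidentifiability from fewer than K arms

Take no covariates and fewer than $K$ arms, with any target sets. Pad their dose vectors with zeros, and choose a unit vector $v\in\mathbb R^K$ orthogonal to all of them. With independent $U_{\le K}\sim\mathcal N(0,2I)$ and $\xi\sim\mathcal N(0,2)$, set

$$X_i=U_i,\qquad U_{K+1}=\xi\pm\tfrac14v\cdot U_{\le K},\qquad Y=\mp\tfrac14v\cdot X_{\le K}+U_{K+1}.$$

Observationally, $Y=\xi$. In arm $a$, we have $Y=\xi\pm\frac14v_{I_a}\cdot U_{I_a}$. This is independent of the remaining treatments and has the same law for both signs. However, $\mathbb E[Y\mid\mathrm{do}(X_i=1)]=\mp v_i/4$.

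### 3.3 Identifiability from K arms

We first show that the linear ambiguity in §3.2 is the only kind that observational data leave.

**Theorem 1 (Observational equivalence in confounded location-scale models).** *Let $\mathcal M$ be regular, and let $\tilde{\mathcal M}$ be any model with the same observational distribution. Then*

$$\tilde F=LF+\beta\qquad\text{and}\qquad\tilde U\overset{d}{=}LU+\beta$$

*for a constant vector $\beta$ and a constant lower triangular matrix $L$ with positive diagonal. Conversely, every such pair gives a model with the same observational distribution.*

The proof uses the fact that Gaussian private noise makes the noise density an entire function of controlled growth. A nonlinear change in a location function, or a non-constant change in a scale function, destroys this property.

To see what an arm adds, define its *shift vector*

$$D_a(w)=\mathbb E\big[F(w,X_{\le K+1})\mid\mathrm{do}(X_{I_a}=x^a),W=w\big]-\mathbb EU .$$

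Its coordinates outside $I_a$ are zero. If $I_a=\{1,\dots,r\}$, its first $r$ coordinates are $F_{\le r}(w,x^a)-\mathbb EU_{\le r}$, so it is finite.

**Theorem 2 (Identifiability of causal effects from fixed-dose arms).** *Let $\mathcal M$ be regular, with finite shift vectors. Equation $j$ is identified if the only $v\in\mathbb R^{j-1}$ satisfying*

$$v\cdot D_a(W)_{<j}=0\quad\text{almost surely, for all arms with }j\notin I_a,$$

*is $v=0$. In particular:*

1. *$K$ full arms identify the outcome equation, for Lebesgue-almost every choice of doses. Among symmetric models, they identify the effect of every set of treatments at every dose.*
2. *Among symmetric models, one full arm $x$ suffices if the $K$ random variables $(x_i-\mathbb E[X_i\mid W])/s_i(W)$ are linearly independent.*
3. *With arbitrary causal links between treatments, $K$ arms with targets $\{1\},\{1,2\},\dots,\{1,\dots,K\}$ identify every equation, for almost every choice of doses.*

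The rank condition can be checked in any model that fits the data, because changing the model replaces $D_a$ by $LD_a$. If $W$ and $Z$ are dependent, with $\varepsilon$ independent of both, the theorem applies within each regular stratum $W=w$. All proofs are in the appendix.

## 4 Methodology

We now turn to finite samples, for symmetric additive models without covariates. From here on, $X\in\mathbb R^K$ is the treatment vector and $U$ is the outcome noise. Let $\mathcal C_b$ be the class of models

$$X=V+\varepsilon_X,\qquad Y=f(X)+U,\qquad U=Z_Y+\varepsilon_Y,$$

in which:

- $(\varepsilon_X,\varepsilon_Y)\sim\mathcal N(0,I)$ is independent of $(V,Z_Y)$;
- $f$ is 1-Lipschitz, with $|f(0)|\le1$;
- $\mathbb E\exp\big((|X|^2+U^2)/b^2\big)\le2$.

Unit variance is only a lower bound on the private noise, since any excess can be absorbed into the confounder.

The targets are $\tau_S(x)=\mathbb E[Y\mid\mathrm{do}(X_S=x_S)]$. We write $\tau=f+\mathbb EU$ for the response to a full intervention. Let $P_{\mathcal M}$ denote the observational law and $\mathcal W$ the 1-Wasserstein distance.

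**Theorem 3 (Stability of the outcome equation modulo polynomials).** *Let $d\ge1$, and let $\mathcal M,\tilde{\mathcal M}\in\mathcal C_b$ satisfy $\mathcal W(P_{\mathcal M},P_{\tilde{\mathcal M}})\le\delta\le1/2$. There is a polynomial $P$ of degree at most $d$ such that, for all $x$,*

$$|f(x)-\tilde f(x)-P(x)|\le C_{K,d,b}\,\big(\log(1/\delta)\big)^{-d/2}(1+|x|)^{d+1}.$$

The observational sample thus fixes the response up to a polynomial and a small error, and the arms only have to fix the polynomial. Suppose we have $N$ observational samples with empirical law $\hat P$, and $n$ samples with mean outcome $\bar Y_a$ from each of $m$ full arms.

> **Algorithm 1: Estimation from fixed-dose arms**
>
> 1. Set $\delta_N=N^{-1/(2K+4)}$.
> 2. Keep the models in $\mathcal C_b$ with $\mathcal W(P_{\mathcal M},\hat P)\le\delta_N/2$.
> 3. Among them, choose one that minimises $\max_a|\tau(x^a)-\bar Y_a|$ to within $1/N$. If none was kept, choose a fixed model.
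> 4. Return its effects $\hat\tau_S$.

To make the choice measurable, we search a countable subclass that is dense for the distance $\mathcal W(P_{\mathcal M},P_{\tilde{\mathcal M}})+\max_a|\tau(x^a)-\tilde\tau(x^a)|$.

## 5 Minimax Rates

Let $\ell=\max_S\sup_{x\in[-1,1]^K}|\hat\tau_S(x)-\tau_S(x)|$. Let $\ell_1\le\ell$ be the same loss restricted to single treatments.

**Theorem 4 (Optimal error with a given number of joint interventions).** *Fix $K$, $m$ and $b\ge b_0(K,m)$. Let $d$ be the largest integer with $\binom{K+d}{d}\le m+1$, and let $(\log N)^d\le n\le N$. There are $c,C>0$ such that the following hold for all large $N$.*

*(a) For a suitable choice of $m$ full arms, Algorithm 1 satisfies*
$$\sup_{\mathcal C_b}\mathbb E\,\ell\le C(\log N)^{-d/2}.$$

*(b) For every choice of $m$ full arms made before seeing the data, and every estimator,*
$$\sup_{\mathcal C_b}\mathbb E\,\ell_1\ge c(\log N)^{-d/2}.$$

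*(c) If instead we use $O((\log N)^K)$ suitable full arms and $n=N$, Algorithm 1 satisfies $\sup_{\mathcal C_b}\mathbb E\,\ell\le CN^{-c}$.*

Uniformly consistent estimation is therefore possible exactly when $m\ge K$. For one treatment the rate is $(\log N)^{-m/2}$, so each further dose gains a factor $\sqrt{\log N}$. The "$+1$" in the definition of $d$ comes from the identity $\mathbb E\tau(X)=\mathbb EY$, which acts as a free arm. Enlarging the arms from $(\log N)^d$ units to $N$ units does not improve the rate, whereas adding enough arms does.

## 6 Conclusions & Future Work

Disentangling requires neither a Gaussian confounder nor an experiment over all doses. With Gaussian private noise, $K$ arms are sufficient and in general necessary. For additive noise, the number of arms determines the exact order of the minimax error.

Our identification results assume a known causal order. The rates cover symmetric additive models, and we do not claim that Algorithm 1 is computationally efficient. Rates for location-scale models, and the sharp rate when $m$ grows with $N$, remain open.

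# Appendix

## A Proof of Theorem 1: Observational Equivalence

Call a random vector *smoothed* if it has the law of an arbitrary vector plus independent $\mathcal N(0,\sigma^2I)$ noise, for some $\sigma>0$. Every positive definite covariance dominates some $\sigma^2I$. Hence the noise in (1) is smoothed, and the property survives marginalisation and invertible affine maps. A smoothed vector has a bounded positive density $p$. This density extends to an entire function with $|p(x+i\xi)|\le p(x)e^{|\xi|^2/2\sigma^2}$.

Call an entire function $p$ on $\mathbb C^2$ *tame* if it is positive and bounded on $\mathbb R^2$, the integral $\int p(x,u)\,du$ is bounded in $x$, and for some $\kappa>0$,

$$|p(x+i\xi,u+i\eta)|\le p(x,u)\,e^{\kappa(\xi^2+\eta^2)}.$$

**Lemma 1.** *Let $p,q$ be tame. Suppose that $p(x,u)=r(x)\,q(x,g(x)+r(x)u)$ on $\mathbb R^2$, with $g$ and $r>0$ continuous. Then $r$ is constant. If the Fourier transform of $p(0,\cdot)$ has unbounded support, then $g$ is affine.*

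*Proof.* The integrals below are entire, because their integrands are entire and the integrals of the moduli are locally bounded.

**The scale is constant.** Put $a(z,v)=\int p(z,u)p(z,u+v)\,du$, and define $\tilde a$ in the same way from $q$. Both are bounded by $Ce^{2\kappa(\operatorname{Im}z)^2+\kappa(\operatorname{Im}v)^2}$. For real arguments, a change of variables gives

$$a(x,v)=r(x)\,\tilde a(x,r(x)v). \tag{2}$$

Taking $v=0$ shows that $r=a(\cdot,0)/\tilde a(\cdot,0)$ extends meromorphically to $\mathbb C$. Identity (2) then holds for all complex arguments away from the poles of $r$.

Suppose $r$ is not constant. By Picard's theorem, $r(z)$ is nonzero and purely imaginary at uncountably many points. Choose one with $a(z,0)\ne0$, and put $h(v)=a(z,v)$. For some $C_z$ we have $|h(v)|\le C_ze^{\kappa(\operatorname{Im}v)^2}$ everywhere and, by (2), $|h|\le C_z$ on the imaginary axis.

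For $\eta>0$, consider $h(v)e^{i\eta v^2}$ in the first quadrant. It is bounded by $C_z$ on both axes and on the ray $\kappa\operatorname{Im}v=2\eta\operatorname{Re}v$. This ray cuts the quadrant into two sectors of opening less than $\pi/2$, and the function has order at most two. By the Phragmén–Lindelöf theorem it is bounded by $C_z$ on the quadrant.

Letting $\eta\to0$, and treating the other quadrants likewise, shows that $h$ is bounded and hence constant. It is also integrable on $\mathbb R$, so it is zero. This contradicts $a(z,0)\ne0$.

**The location is affine.** After rescaling the second argument of $q$, we may take $r=1$. Put

$$A_t(z)=\int p(z,u)e^{itu}du,\qquad B_t(z)=\int q(z,u)e^{itu}du .$$

Then $|A_t|,|B_t|\le Ce^{\kappa|z|^2}$, and $B_t=e^{itg}A_t$ on $\mathbb R$. The set $\mathcal T=\{t\ne0:A_t(0)\ne0\}$ is unbounded and contains all small nonzero $t$.

For $t\in\mathcal T$, let $R_t=B_t/A_t$. For real $x$ near zero we have $R_t'/(tR_t)=ig'$, so this meromorphic function does not depend on $t$. Its poles are simple, with residues in $t^{-1}\mathbb Z$. Letting $t\to0$ shows that it has no poles. Hence $R_t=e^{itG}$ for a single entire function $G$ with $G(0)=g(0)$. Since $e^{itG}=e^{itg}$ on $\mathbb R$ for all small $t$, we have $G=g$ there.

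The mean of $\log|A_t|$ on the circle $|z|=\rho$ is at least $\log|A_t(0)|$. The mean of $\big|\log|A_t|\big|$ is therefore at most $2\kappa\rho^2+C_t$, and the same holds for $B_t$. For $l\ge1$, the Taylor coefficients of $G$ thus satisfy

$$|G_l|\rho^l\le2\operatorname*{mean}_{|z|=\rho}|\operatorname{Im}G|\le\frac{8\kappa\rho^2+4C_t}{|t|}.$$

Letting $\rho\to\infty$ gives $G_l=0$ for $l\ge3$, and $|G_2|\le8\kappa/|t|$. As $\mathcal T$ is unbounded, $G_2=0$. ∎

*Proof of Theorem 1.* Fix a value $w$ at which the two conditional laws agree. Put $\tilde U=\tilde F(w,F(w,\cdot)^{-1}(U))$. This vector has the noise law of $\tilde{\mathcal M}$, and

$$\tilde U_j=g_j(U_{<j})+r_j(U_{<j})U_j$$

with $g_j$ and $r_j>0$ continuous. We show by induction that $r_j$ is constant and $g_j$ is affine. This is trivial for $j=1$.

By the induction hypothesis, $\tilde U_{<j}$ is an invertible affine function of $U_{<j}$. So $(U_{<j},U_j)$ and $(U_{<j},\tilde U_j)$ are both smoothed. Their densities satisfy

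$$p(y,u)=r_j(y)\,q\big(y,g_j(y)+r_j(y)u\big)$$

almost everywhere, and hence everywhere by continuity. Both are tame when $y$ is restricted to a line.

By regularity, there are $t_l\to\infty$ with $\mathbb Ee^{it_lU_j}\ne0$. Each function $y\mapsto\int p(y,u)e^{it_lu}du$ is real-analytic and not identically zero. So at almost every $y_0$, none of them vanishes. Lemma 1 applies on every line through such a point. By continuity, $r_j$ is constant and $g_j$ is affine on every line, which completes the induction.

We now have $\tilde F(w,\cdot)=L(w)F(w,\cdot)+\beta(w)$, and the law of $L(w)U+\beta(w)$ does not depend on $w$. To see that $L$ and $\beta$ are constant, it suffices to show that a map of this triangular form that preserves the law of $U$ is the identity. If it fixes the first $j-1$ coordinates, then its $j$th coordinate is an increasing map that preserves almost every conditional law of $U_j$ given $U_{<j}$. These laws have strictly increasing distribution functions, so coordinate $j$ is fixed too.

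For the converse, $LF+\beta$ is the residual map of a system of the form (1), and $LU+\beta$ is smoothed. ∎

## B Proof of Theorem 2: Identifiability from Fixed-Dose Arms

Let $\tilde{\mathcal M}$ match the data. By Theorem 1, $\tilde F=LF+\beta$. Take an arm with $j\notin I_a$, and compute the mean of $\tilde F_j$ in that arm given $W=w$.

Under $\tilde{\mathcal M}$ it is $\mathbb E\tilde U_j=(L\,\mathbb EU+\beta)_j$. Under $\mathcal M$ it is $(L(\mathbb EU+D_a(w))+\beta)_j$. The two agree and $D_a(w)_j=0$, so

$$L_{j,<j}\cdot D_a(w)_{<j}=0 .$$

The rank condition gives $L_{j,<j}=0$, which means that $\tilde F_j=L_{jj}F_j+\beta_j$.

For part 1, the map $x\mapsto F_{\le K}(w,x)$ is triangular, and each coordinate is affine and increasing in its own variable. By Fubini's theorem, preimages of null sets are null. For each $w$, almost every $K$-tuple of doses therefore gives linearly independent shift vectors. Fubini's theorem then gives the same for almost every tuple and almost every $w$.

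For part 2, the listed variables are the first $K$ coordinates of $D_a(W)$.

For part 3, the $r$th shift vector is supported on the first $r$ coordinates, and its $r$th coordinate is nonzero for almost every dose. The arms $r<j$ leave $X_j$ free, and their shift vectors span $\mathbb R^{j-1}$. ∎

## C Proof of Theorem 3: Stability

We use three facts from complex analysis. The first two are standard. The third is in the spirit of the criterion of Hallstrom (1969) for bounded point derivations. Write $\mathbb D_r=\{\zeta\in\mathbb C:|\zeta|\le r\}$.

**Lemma 2.** *Let $\Psi$ be entire on $\mathbb C^l$, with $|\Psi|\le S$ on $\mathbb D_{4T}^l$ and $|\Psi|\le\eta$ on $[-T,T]^l$. Then $|\Psi|\le\eta^\theta S^{1-\theta}$ on $\mathbb D_{3T}^l$, where $\theta\in(0,1)$ depends only on $l$.*

*Proof.* Apply the two-constants theorem in the slit disc $\mathbb D_{4T}\setminus[-T,T]$, one variable at a time. ∎

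**Lemma 3.** *Let $v=\lambda\log|\phi|$, with $\lambda>0$ and $\phi$ entire. If $v\le a$ on $\mathbb D_2$ and $v(0)\ge-a$, then for $1\le s<\infty$,*

$$\|v\|_{L^s(\mathbb D_1)}+\|\nabla v\|_{L^{3/2}(\mathbb D_1)}\le C_sa .$$

*Proof.* By the Poisson–Jensen formula, $a-v$ is a nonnegative harmonic function plus positive multiples of Green functions of $\mathbb D_2$. For each such function $\psi$, both norms are at most $C_s\psi(0)$. If $\psi$ has no pole in $\mathbb D_{3/2}$, this follows from Harnack's inequality. Otherwise $\psi(0)\ge\log(4/3)$, and a logarithmic pole has bounded norms. Summing gives the claim, since $a-v(0)\le2a$. ∎

**Lemma 4.** *Let $v=\lambda\log|\phi|$ be as above, with $v(0)=0$ and $v(\zeta)\le a|\zeta|$ on $\mathbb D_2$. Let $H$ be meromorphic with $H\phi$ entire, and suppose $|H|\le1$ on $\mathbb D_1\cap\{v\ge-2\}$. Then $|H^{(k)}(0)|\le C_{a,k}$ for $k\ge1$.*

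*Proof.* Let $\chi$ be the product of $\min(1,\max(0,v+2))$ and a smooth cutoff that is supported in $\mathbb D_1$ and equals one on $\mathbb D_{1/2}$. Then $H\chi$ is Lipschitz, has compact support, and equals $H$ near zero. The Cauchy–Pompeiu formula gives

$$|H^{(k)}(0)|=\frac{k!}{\pi}\Big|\int\frac{H\,\bar\partial\chi}{\zeta^{k+1}}\Big|\le C+C\int_{E}\frac{|\nabla v|}{|\zeta|^{k+1}},\qquad E=\mathbb D_1\cap\{v<-1\},$$

where the integrals are with respect to area.

For $r\le1$, Lemma 3 applies to $v_r(\zeta)=v(r\zeta)/r$ with bound $2a$. Taking $s=3k$, the set $\mathbb D_1\cap\{v_r<-1/r\}$ has area at most $Cr^{3k}$. By Hölder's inequality,

$$\int_{E\cap\mathbb D_r}|\nabla v|=r^2\int_{\mathbb D_1\cap\{v_r<-1/r\}}|\nabla v_r|\le Cr^{k+2}.$$

The annulus $r/2<|\zeta|\le r$ thus contributes at most $Cr$. Sum over dyadic $r$. ∎

*Proof of Theorem 3.* Put $g=f-\tilde f$ and $T=c_0\sqrt{\log(1/\delta)}$. Constants $c,C$ depend on $K,d,b$ but not on $c_0$. Call a quantity *negligible* if it is bounded by $\delta^ce^{CT^2}$. We choose $c_0$ last, so small that each negligible quantity below is at most $e^{-T^2}$. If $T<1$ the theorem holds with $P=0$, so assume $T\ge1$.

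**Notation.** Let $\gamma(z)=(2\pi)^{-K/2}e^{-z\cdot z/2}$ and

$$A(z,t)=\mathbb E\big[\gamma(z-V)e^{itU}\big],\qquad p(z)=A(z,0).$$

Define $B$ and $\tilde p$ likewise from $\tilde{\mathcal M}$, and put $\Pi=p\tilde p$. The functions $A$ and $B$ are entire and bounded by $2e^{C(|z|^2+|t|^2)}$. On real points, $p$ is the density of $X$. Both $p$ and $\tilde p$ satisfy

$$|p(x+i\xi)|\le p(x)e^{|\xi|^2/2},\qquad p(x)\ge e^{-C(1+|x|^2)},\qquad|\nabla\log p(x)|\le C(1+|x|). \tag{3}$$

The second bound holds because $\mathbb P(|V|\le C)\ge1/2$. The third follows from it by Jensen's inequality, as in Jiang and Zhang (2009):

$$e^{|\nabla\log p(x)|^2/2}\le\mathbb E\big[e^{|\varepsilon_X|^2/2}\mid X=x\big]=(2\pi)^{-K/2}/p(x).$$

**Step 1: an approximate identity at real points.** For real $t$ and bounded $\chi$,

$$\mathbb E\big[\chi(X)e^{itY}\big]=\int\chi(x)\,e^{itf(x)}A(x,t)\,dx .$$

The function $e^{itf}A(\cdot,t)$ is $C(1+|t|)$-Lipschitz, and so is its counterpart for $\tilde{\mathcal M}$. Take $\chi$ to be a Lipschitz kernel of bandwidth $h\le1$ centred at $x$. Then $E(x,t)=e^{itg(x)}A(x,t)-B(x,t)$ satisfies

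$$|E(x,t)|\le C(1+|t|)\big(h+\delta h^{-K-1}\big).$$

With $h=\delta^{1/(K+2)}$, it is negligible on $[-T,T]^{K+1}$.

For $x\in[-T,T]^K$, the function $E(x,\cdot)$ is entire. It is bounded by $e^{CT^2}$ on $\mathbb D_{4T}$, since $|g(x)|\le CT$. By Lemma 2 and Cauchy's estimate, $\partial_tE$ is also negligible on the real cube. Put $R=A\,\partial_tB-B\,\partial_tA$. Then

$$R-igAB=igAE-A\,\partial_tE+E\,\partial_tA\quad\text{is negligible on }[-T,T]^{K+1}. \tag{4}$$

Define the meromorphic function $G(z)=R(z,0)/(i\Pi(z))$. It is real at real points. By (3) and (4), $G-g$ is negligible on $[-T,T]^K$.

**Step 2: a bound at complex points.** Consider the entire function

$$\Psi(z,t)=R(z,t)\Pi(z)-R(z,0)A(z,t)B(z,t).$$

It is negligible on the real cube by (4), and hence on $\mathbb D_{3T}^{K+1}$ by Lemma 2.

Let $z\in\mathbb D_{3T}^K$ satisfy $|\Pi(z)|\ge e^{-C_1T^2}$, where $C_1$ is fixed in Step 3. Then $|p(z)|$ and $|\tilde p(z)|$ are both at least $e^{-CT^2}$. Apply Lemma 3 to $T^{-2}\log|A(z,T\zeta)|$ and to the same function of $B$. By Markov's inequality, there is a complex $t$ with $|t|\le T$ at which

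$$|A|,|B|\ge e^{-CT^2},\qquad|\partial_tA/A|,\ |\partial_tB/B|\le CT .$$

At this point,

$$iG(z)=\frac{\partial_tB}{B}-\frac{\partial_tA}{A}-\frac{\Psi}{\Pi AB}.$$

The last term is negligible, so $|G(z)|\le CT$.

**Step 3: derivatives of $G$.** Fix a real $x$ with $|x|\le T$ and a real unit vector $e$. Put

$$v(\zeta)=T^{-2}\log\big|\Pi(x+T\zeta e)/\Pi(x)\big| .$$

By (3), $v(\zeta)\le C|\zeta|$ on $\mathbb D_2$. Also by (3), $v(\zeta)\ge-2$ implies $|\Pi(x+T\zeta e)|\ge e^{-C_1T^2}$ for a constant $C_1$. So Lemma 4 applies to $H(\zeta)=G(x+T\zeta e)/(CT)$. With $k=d+1$, it gives

$$|\partial_e^{d+1}G(x)|\le CT^{-d}.$$

Let $P$ be the Taylor polynomial of $G$ of degree $d$ at zero. Taylor's theorem along rays and Step 1 give $|g-P|\le CT^{-d}(1+|x|)^{d+1}$ for $|x|\le T$.

In particular $|P|\le CT$ on this ball, so $|P(x)|\le CT(|x|/T)^d$ outside it. There we also have $|g(x)|\le4|x|$. Both bounds are at most $CT^{-d}|x|^{d+1}$. ∎

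## D Proof of Theorem 4(a) and (c): Upper Bounds

Theorem 1 of Fournier and Guillin (2015) implies that $\mathbb E\,\mathcal W(\hat P,P_{\mathcal M})\le CN^{-1/(K+2)}$ for laws on $\mathbb R^{K+1}$ with bounded fourth moment. So $\mathcal W(\hat P,P_{\mathcal M})\le\delta_N/3$ except with probability $C\delta_N$. The loss is bounded, so we may work on this event.

Let $\Gamma=\tau-\hat\tau$ and $e_n=\max_a|\bar Y_a-\tau(x^a)|$. Then $\mathbb Ee_n\le C\sqrt{m/n}$. The fitted and true observational laws are within $\delta_N$ of each other. In every model, $\tau$ is 1-Lipschitz and $\mathbb E\tau(X)=\mathbb EY$. With $X$ drawn from the true law, it follows that

$$\max_a|\Gamma(x^a)|\le2e_n+\tfrac1N,\qquad|\mathbb E\Gamma(X)|\le2\delta_N,\qquad|\tau_S(x)-\hat\tau_S(x)|\le\mathbb E|\Gamma(x_S,X_{-S})|+\delta_N. \tag{5}$$

**Part (a).** The case $d=0$ is trivial. Otherwise use the doses $\lambda\alpha$, where $\alpha$ ranges over the nonzero vectors in $\mathbb N_0^K$ with $|\alpha|_1\le d$. There are $\binom{K+d}{d}-1\le m$ of them.

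A polynomial $Q$ of degree at most $d$ is determined by its values at these $\alpha$ and at zero. Moreover $|\mathbb EQ(X/\lambda)-Q(0)|\le C\|Q\|/\lambda$ for $\lambda\ge1$, where $\|\cdot\|$ is the coefficient norm. Take $Q=P(\lambda\,\cdot)$ and a large constant $\lambda=\lambda(K,d,b)$. Then every $P$ of degree at most $d$ satisfies

$$\|P\|\le C\Big(\max_a|P(x^a)|+|\mathbb EP(X)|\Big). \tag{6}$$

Put $\rho=(\log N)^{-d/2}$. Since $\Gamma$ differs from $f-\hat f$ by a constant, Theorem 3 gives a polynomial $P$ with $|\Gamma-P|\le C\rho(1+|x|)^{d+1}$. By (5) and (6), $\|P\|\le C(\rho+e_n)$. The last bound in (5) then gives $\ell\le C(\rho+e_n)$, and $\mathbb Ee_n\le C\rho$.

**Part (c).** Use the notation of Appendix C with $\delta=\delta_N$, decreasing $c_0$ if necessary. Take as doses the tensor grid of Chebyshev nodes in $[-T,T]^K$, with $\nu=\lceil C_2T^2\rceil$ nodes per axis. Except with polynomially small probability, $e_n\le\delta_N$.

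By (4), on the cube $\Gamma\Pi$ differs negligibly from an entire function $\Xi$ that is bounded by $e^{CT^2}$ on $\mathbb D_{4T}^K$. By (5), $\Xi$ is negligible on the grid. Truncating its Taylor series below degree $\nu$ in each variable causes an error of at most $4^{-\nu}e^{CT^2}$ on the cube. Interpolation on the grid has Lebesgue constant at most $\nu^K$.

For large $C_2$, these facts and (3) give $|\Gamma|\le Ce^{-T^2}$ on the cube. Outside it, $|\Gamma|\le C(1+|x|)$, and $X$ leaves the cube with probability at most $2e^{-T^2/b^2}$. So (5) gives $\ell\le Ce^{-cT^2}+\delta_N$, which is polynomially small in $N$. ∎

## E Proof of Theorem 4(b): Lower Bound

If $d=0$, then $m<K$. The two models of §3.2 lie in $\mathcal C_b$ and give identical data. One of their single-treatment effects differs by at least $1/(2\sqrt K)$, which proves the claim.

Let $d\ge1$ and $k=d+1$. Suppose that the risk is $o((\log N)^{-d/2})$ along some sequence of sample sizes, designs and estimators. Put $T=A\sqrt{\log N}$, where $A=A(K,m)$ is large. Constants $c,C$ depend only on $K$ and $m$. Let $\operatorname{pr}$ be the projection onto the ball $|x|\le T$.

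**Step 1: a perturbation that vanishes at the doses.** Let $\Theta=\{\theta\in\mathbb Z^K:|\theta|_1\le k\}$ and

$$h(x)=\eta T^2\sum_{\theta\in\Theta}\big(e^{\theta\cdot x/T}-1\big),$$

where $\eta=\eta(K,m)>0$ is small. By the symmetry of $\Theta$, we have $0\le h\le|x|^2/16$ on the ball, and $h(x)\to\eta'|x|^2/2$ for some $\eta'\le1/8$.

For a polynomial $P$, let $G_P(\mu)$ be its mean under $\mathcal N\big(\mu/(1-\eta'),I/(1-\eta')\big)$. This is a polynomial of the same degree. Put $e_T(x)=\big(T(e^{x_i/T}-1)\big)_{i\le K}$.

The polynomials of degree at most $k$ form a space of dimension at least $m+2$. So there is one, $P_N$, with coefficient norm one and

$$P_N(e_T(\operatorname{pr}x^a))=0\ \text{ for all arms},\qquad\int_{[-1,1]^K}G_{P_N}=0 .$$

Pass to a subsequence along which $P_N\to P$. Then $G_P$ is nonzero and has integral zero, so it takes both signs on the cube. Move one coordinate at a time between two generic points of opposite sign. This yields $\mu_1,\mu_2$ in the cube that differ only in one coordinate $i$, with $G_P(\mu_1)>0>G_P(\mu_2)$.

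Define $g=\kappa T^{-d}P_N\circ e_T$, with a small constant $\kappa>0$ that may depend on $P$. Then $g=T\sum_\theta a_\theta e^{\theta\cdot x/T}$ with $|a_\theta|\le\eta$. On the ball,

$$|g(0)|,\ |\nabla g|\le\tfrac14,\qquad|g|\le C\kappa T^{-d}(1+|x|)^k,\qquad T|g|\le\tfrac18(1+|x|^2). \tag{7}$$

In particular, $|g|\le T/2$ there.

**Step 2: noise laws with opposite biases.** For $l=1,2$, let $\pi_l^\pm$ be the law on $\{|x|\le T\}\times\mathbb R$ with density proportional to

$$\exp\Big(-\tfrac12|x-\mu_l|^2+h(x)\pm ug(x)-\tfrac12u^2\Big).$$

Under this law, $U\mid X\sim\mathcal N(\pm g(X),1)$. The marginal $Q_l$ of $X$ does not depend on the sign. Since $0\le h+g^2/2\le(1+|x|^2)/8$, these laws are uniformly sub-Gaussian. By dominated convergence,

$$\mathbb E_{Q_l}\,g=\kappa T^{-d}\big(G_P(\mu_l)+o(1)\big). \tag{8}$$

We next approximate $\pi_l^\pm$ by a law with the required private noise. Up to an additive constant, $h\pm ug$ equals

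$$\Lambda(x,u)=\sum_\theta T(\eta T\pm ua_\theta)\,e^{\theta\cdot x/T}.$$

The coefficients are nonnegative when $|u|\le T$. With $\nu=\lfloor T^2/(4k)\rfloor$, let $\pi_l^{*\pm}$ be the law on $\mathbb R^K\times[-T,T]$ with density proportional to

$$\exp\Big(-\tfrac12|x-\mu_l|^2-\tfrac12u^2\Big)\sum_{r=0}^{\nu}\frac{\Lambda(x,u)^r}{r!}.$$

For each $u$, the sum is a nonnegative combination of functions $e^{v\cdot x}$ with $|v|\le T/4$. So $\pi_l^{*\pm}$ is the law of $(V+\varepsilon_X,U)$, where $\varepsilon_X$ is standard normal and independent of $(V,U)$, and $|V|\le T/3$ for large $T$.

On the box $\{|x|\le T,\ |u|\le T\}$, we have $\Lambda\le C\eta T^2\le(\nu+1)/e^2$. The truncated sum then equals $e^\Lambda$ up to a relative error of at most $\Lambda^{\nu+1}/(\nu+1)!\le e^{-\nu}$. Both laws give the complement of the box mass at most $Ce^{-cT^2}$. Therefore

$$\mathrm{TV}(\pi_l^\pm,\pi_l^{*\pm})\le Ce^{-cT^2}. \tag{9}$$

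The starred laws are uniformly sub-Gaussian as well. On the box their density is at most twice that of $\pi_l^\pm$, and outside it $|X|^2+U^2\le5|\varepsilon_X|^2$.

**Step 3: matching the outcome laws in the arms.** The marginal of $U$ still depends on the sign. We remove this dependence by mixing translates. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put

$$J_l(y)=\mathbb E_{Q_l}\big[\Phi(y+g)-\Phi(y-g)\big]=2\varphi(y)\,\mathbb E_{Q_l}\int_0^{g}\cosh(yz)\,e^{-z^2/2}dz .$$

If $q_l^\pm$ is the density of $U$ under $\pi_l^\pm$, then $J_l'=q_l^--q_l^+$. With $w_1=-J_2$ and $w_2=J_1$, we get

$$\sum_{l=1,2}w_l*(q_l^--q_l^+)=-J_2*J_1'+J_1*J_2'=0. \tag{10}$$

For $|y|\le T$, the bounds (7) and $d\ge1$ give

$$\Big|\frac{J_l(y)}{2\varphi(y)}-\mathbb E_{Q_l}g\Big|\le T^2\,\mathbb E_{Q_l}\big[|g|^3e^{T|g|}\big]\le C\kappa^3T^{2-3d}\le C\kappa^3T^{-d}.$$

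Take $\kappa$ small and $T$ large. By (8), $J_l/(2\varphi)$ then lies between $\frac12$ and $\frac32$ times $\kappa T^{-d}G_P(\mu_l)$ on $[-T,T]$. So both $w_l$ are positive there, with mass of order $T^{-d}$. Since $|g|\le T/2$, we also have $\int_{|y|>T}|w_l|\le CTe^{-T^2/8}$.

Define two models $\mathcal M^\pm$ as follows. Draw $(l,y)$ with density proportional to $w_l(y)\mathbf 1_{|y|\le T}$. Draw $(X,U_0)\sim\pi_l^{*\pm}$ and an independent standard normal $\varepsilon_Y$. Set

$$U=U_0+y+\varepsilon_Y,\qquad Y=\mp g(\operatorname{pr}X)+U .$$

The density of $y$ is at most $6\varphi$. Together with Step 2, this shows that both models lie in $\mathcal C_b$ for $b\ge b_0(K,m)$.

**Step 4: the models are indistinguishable.** Suppose first that we had used $\pi_l^\pm$ in place of $\pi_l^{*\pm}$. The observational laws would then coincide, because $U_0\mp g(X)$ is standard normal and independent of $(X,l,y)$. In every arm $Y=U$, by Step 1. By (10) and the tail bound on $w_l$, the two laws of $U$ would be within $O(T^{d+1}e^{-T^2/8})$ in total variation.

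By (9), one sample from any regime of $\mathcal M^+$ and $\mathcal M^-$ therefore differs in law by $O(T^{d+1}e^{-cT^2})$. The exponent $c$ depends only on $K$ and $m$, so we may fix $A$ in advance with $cA^2\ge2$. There are at most $(m+1)N$ samples. Hence the total variation distance between the laws of the full data tends to zero.

**Step 5: their effects differ.** We have

$$\tau_{\{i\}}^\pm(x_i)=\mathbb E^\pm U\mp\mathbb E^\pm g\big(\operatorname{pr}(x_i,X_{-i})\big).$$

Second moments are bounded, so the total variation bounds above change the mean of a function of linear growth by $o(T^{-d})$. In particular, $\mathbb E^+U-\mathbb E^-U=o(T^{-d})$.

Under $Q_1$ and $Q_2$, the vector $X_{-i}$ has the same Gaussian limit $\xi_{-i}$, because $\mu_1$ and $\mu_2$ agree outside coordinate $i$. Dominated convergence gives

$$T^d\big(\tau_{\{i\}}^-(x_i)-\tau_{\{i\}}^+(x_i)\big)\to2\kappa\,\mathbb EP(x_i,\xi_{-i}).$$

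The polynomial $x_i\mapsto\mathbb EP(x_i,\xi_{-i})$ has $G_P(\mu_1)\ne0$ as a Gaussian average. It is therefore nonzero at some $x_i\in[-1,1]$. By Le Cam's two-point bound, every estimator has risk at least a positive multiple of $T^{-d}$ under one of the two models. This contradicts the assumed rate. ∎
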